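\documentclass{amsproc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PG}{\operatorname{PG}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\wps}{w_{\mathrm{p}}}

\begin{document}

\title[The Number and the Entries of Minimal Pseudo-Codewords]
{The Number and the Entries of Minimal Pseudo-Codewords of Projective Geometry Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal pseudo-codewords of the low-density parity-check code of length $n=q^2+q+1$ defined by the plane $\PG(2,q)$, as $q=2^s$ grows. We show that their number is $2^{\Theta(n)}$, whereas there are only $2^{O(n^{0.8})}$ minimal codewords. In fact, for all fixed $\rho\ge2$ and $\varepsilon>0$, there are $2^{\Theta(n)}$ of them with pseudo-weight between $(\rho-\varepsilon)q$ and $(\rho+\varepsilon)q$. As a consequence, the union bound on the Gaussian channel given by the pseudo-weight spectrum is vacuous up to a signal-to-noise ratio of order $\sqrt n$. We also prove a universality theorem. It implies that every list of positive integers of total bit length at most $cq$, where $c>0$ is an absolute constant, occurs up to scale in a minimal pseudo-codeword of pseudo-weight $2q+O(\log q)$.
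\end{abstract}

\maketitle

\section{Introduction}

Let $q=2^s$ and $n=q^2+q+1$, and let $\mathsf H$ be the line--point incidence matrix of $\PG(2,q)$. Its binary rank is $3^s+1$. Its binary null space is the type-I PG-LDPC code of \cite{KLF}, which has minimum distance $q+2$. Maximum-likelihood (ML) decoding of this code is governed by its minimal codewords, and linear programming (LP) decoding by the minimal pseudo-codewords of $\mathsf H$. The papers \cite{VSKTV,VS,SW,SV} therefore set out to compare the two decoders by describing the minimal pseudo-codewords and their pseudo-weight spectrum.

The spectrum was computed for $q=2,4$ and sampled for $q=8$, see \cite{SV}. For general $q$, Smarandache and Wauer \cite{SW} bounded the pseudo-weight in terms of the ratio between the largest and the smallest non-zero entry, and constructed a minimal pseudo-codeword of pseudo-weight $(2q+1)^2/(q+2)$. They conjectured that, among the minimal pseudo-codewords that are not codewords, this one is the heaviest and the lightest have entries $0,1,2$. We know of no earlier determination of the order of growth of the spectrum, and of no earlier examples with exponentially large entries.

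We prove two main results, both for large $q$.
\begin{enumerate}
\item For all fixed $\rho\ge2$ and $\varepsilon>0$, the number of minimal pseudo-codewords with pseudo-weight within $\varepsilon q$ of $\rho q$ is $2^{\Theta(n)}$, and so is their total number (Theorem~\ref{th:count}). Thus, from about twice the minimum distance on, they outnumber all the minimal codewords by a factor exponential in $n$.
\item Every cone $\{v\ge0: Av=0\}$, where $A$ is an integer matrix of bit size at most $cq$, is a coordinate projection of a face of the fundamental cone on which the pseudo-weight is $2q+O(\log q)$ (Theorem~\ref{th:univ}). In particular, minimal pseudo-codewords of this pseudo-weight can have non-zero entries in ratio $2^{\Omega(q)}$.
\end{enumerate}
The first result shows that the union bound over the spectrum cannot explain the good performance of LP decoding for long codes (Corollary~\ref{cor:union}). The second gives a precise form to the expectation in \cite{VS} that a complete classification is out of reach.

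Several of our tools come from other areas. Counting vertices through the mean width goes back at least to Figiel, Lindenstrauss and Milman \cite{FLM}. To estimate the width we use Maurey's empirical method \cite{Pisier}, one level of magnitude at a time, as in work on the restricted isometry property \cite{HR}. Universality theorems are known for three-way transportation polytopes \cite{DO} and for local marginal polytopes \cite{PW}.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:results} contains the two main theorems and an upper bound on the pseudo-weight spectrum gap. Section~\ref{sec:conclusions} says what remains open.

\section{Background and Definitions}\label{sec:background}

Vectors are indexed by the points of the plane, and $\omega(S)=\sum_{P\in S}\omega_P$. The \emph{fundamental cone} \cite{FWK,KV} is
\[
\K=\{\omega\in\R^n:\ \omega\ge0,\ \ \omega(L)\ge2\omega_P\text{ for all lines $L$ and all }P\in L\}.
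\]
Its elements are the \emph{pseudo-codewords}. A line $L$ is \emph{tight at} $P\in L$ if $\omega(L)=2\omega_P$. Requiring some entries to vanish and some lines to be tight at given points defines a face of $\K$. A non-zero pseudo-codeword is \emph{minimal} if it spans an edge of $\K$. We always count minimal pseudo-codewords up to positive multiples. Each face is generated by the minimal pseudo-codewords that it contains.

The \emph{pseudo-weight} for the additive white Gaussian noise channel (AWGNC) is $\wps(\omega)=\|\omega\|_1^2/\|\omega\|_2^2$. The \emph{spectrum gap} $g(\mathsf H)$ is the least pseudo-weight of a minimal pseudo-codeword that is not a multiple of a codeword, minus $q+2$. Adding the inequalities of all lines through a point gives the following.

\begin{lemma}[see \cite{SW}]\label{lem:max}
Every non-zero $\omega\in\K$ satisfies $\omega_P\le\|\omega\|_1/(q+2)$ for all $P$, and hence $\wps(\omega)\ge q+2$.
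\end{lemma}

\begin{example}\label{ex:two}
Let $q\ge8$ and let $\ell_1,\ell_2,m$ be distinct lines through a point $O$. Put $1$ on $(\ell_1\cup\ell_2)\setminus\{O\}$, put $2$ on two points of $m\setminus\{O\}$, and put $0$ elsewhere. This is a pseudo-codeword. The lines whose non-zero entries are $1,1$ form a $(q-2)$-regular bipartite graph on $q+q$ points, which is connected. The lines with non-zero entries $2,1,1$ are tight. So the vector is minimal. Its pseudo-weight is $2q+8/(q+4)$.
\end{example}

Throughout, $\sigma$ is a vector of independent uniform signs $\pm1$. We use Hoeffding's inequality, the bounded differences inequality, and the maximal inequality
\begin{equation}\label{eq:massart}
\E\max_{v\in\V}\langle\sigma,v\rangle\le\sqrt{2\ln|\V|}\;\max_{v\in\V}\|v\|_2
\end{equation}
for a finite set $\V$ of vectors; see \cite{BLM}. We also use the Sauer--Shelah lemma: a family of subsets of an $N$-set that shatters no $d+1$ elements has at most $\sum_{i\le d}\binom Ni$ members.

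\section{Bounds on the Number and the Entries of Minimal Pseudo-Codewords}\label{sec:results}

We first describe faces of $\K$ on which the pseudo-weight can be controlled without knowing the edges.

Take distinct lines $\ell_1,\ell_2,m_1,\dots,m_k$ through a point $O$, with $k\ge1$, and a \emph{marked point} $X_i\ne O$ on each $m_i$. The $2q$ points of $(\ell_1\cup\ell_2)\setminus\{O\}$ are the \emph{base points}. Let $T$ be a set of $\tau q$ points lying on none of these $k+2$ lines. We call $T$ \emph{$\beta$-sparse} if the following hold.
\begin{itemize}
\item[(S1)] For any $P,P'\in\ell_1\setminus\{O\}$ there are at least $\beta q$ points $Q\in\ell_2\setminus\{O\}$ such that the lines $PQ$ and $P'Q$ both miss $T$.
\item[(S2)] Each $P\in T\cup(\ell_2\setminus\{O\})$ is on at least $\beta q$ lines that miss $O$ and $T\setminus\{P\}$.
\end{itemize}
The empty set is $1$-sparse. Let $F_0$ be the face of all $\omega\in\K$ such that $\omega_O=0$, the support of $\omega$ lies in $\ell_1\cup\ell_2\cup T\cup\bigcup_i m_i$, and each $m_i$ is tight at $X_i$. Put
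\[
\rho(\tau)=\frac{2(1+\tau)^2}{1+2\tau},\qquad \Delta(\omega)=\frac{\tau q}{1+\tau}-\omega(T).
\]
On $[0,\infty)$ the function $\rho(\tau)$ increases from $2$ to $\infty$.

\begin{lemma}\label{lem:face}
Let $T$ be $\beta$-sparse. There is a constant $C\ge1$, depending only on $\beta$ and on an upper bound for $\tau$, such that every $\omega\in F_0$ with $\|\omega\|_1=q$ satisfies $\Delta(\omega)\ge-Ck$. If moreover $k+|\Delta(\omega)|\le q/C$, then
\[
|\wps(\omega)-\rho(\tau)q|\le C\,(k+|\Delta(\omega)|).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\omega)$ and $Z=\bigcup_i m_i$. By Lemma~\ref{lem:max} all entries are at most $1$, so $\omega(Z)=2\sum_i\omega_{X_i}\le2k$.

A line $L$ that misses $O$ and $T$ has two base points $P,Q$, and its inequalities give $|\omega_P-\omega_Q|\le\omega(L\cap Z)$. The lines through a point outside $Z$ meet $Z$ in disjoint sets. Averaging over the points $Q$ in (S1) therefore gives $|\omega_P-\omega_{P'}|\le4k/(\beta q)$ for $P,P'\in\ell_1\setminus\{O\}$. By (S2), each $P\in T\cup(\ell_2\setminus\{O\})$ is on a line $L$ that misses $O$ and $T\setminus\{P\}$ and has $\omega(L\cap Z)\le2k/(\beta q)$. Hence, for some number $a$,
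\[
\omega_P=a+O(k/q)\ \text{ on base points},\qquad \omega_P\le2a+O(k/q)\ \text{ on }T.
\]
Summing all entries gives $q=2aq+\omega(T)+O(k)$. With $a^*=1/(2+2\tau)$, this says that $a=a^*+(\Delta+O(k))/(2q)$. The inequality $\omega(T)\le2a\tau q+O(k)$ now becomes $-\Delta\le\tau\Delta+O(k)$, which proves the first claim.

Let $\omega^*$ be $a^*$ on the base points, $2a^*$ on $T$, and $0$ elsewhere. Then
\[
\sum_{P\in T}|\omega_P-2a^*|=\Delta+2\sum_{P\in T}\max\{\omega_P-2a^*,0\}=O(k+|\Delta|),
\]
and so $\|\omega-\omega^*\|_1=O(k+|\Delta|)$. Both vectors have entries in $[0,1]$, and $\|\omega^*\|_2^2=q/\rho(\tau)$. Thus $\|\omega\|_2^2=q/\rho(\tau)+O(k+|\Delta|)$, and the second claim follows.
\end{proof}

\subsection{The Number of Minimal Pseudo-Codewords}

We begin with the upper bound. The cone has about $n^{3/2}$ defining inequalities, so choosing $n-1$ of them gives only $2^{O(n\log n)}$. The small binary rank of $\mathsf H$ removes the logarithm.

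\begin{lemma}\label{lem:upper}
There are at most $4^n(n+1)^{3^s+1}=4^{n+o(n)}$ minimal pseudo-codewords, and at most $(n+1)^{3^s+2}=2^{O(n^{0.8})}$ minimal codewords.
\end{lemma}

\begin{proof}
A minimal codeword is a minimal dependent set of columns of $\mathsf H$, so its weight is at most $3^s+2$. Since $3^s\le n^{0.793}$, the second claim follows.

Let $\omega$ be a minimal pseudo-codeword. Order the points so that $\omega$ is non-increasing, and let $f(L)$ be the first point of the line $L$. Let $P_1,\dots,P_u$ be the distinct values of $f$, in this order, and choose $L_i$ with $f(L_i)=P_i$. Then $L_i$ contains $P_i$ and no $P_j$ with $j<i$. This gives a triangular submatrix of $\mathsf H$ with unit diagonal, so $u\le3^s+1$. The list determines $f$, because $f(L)$ is the first member of the list on $L$. Hence there are at most $(n+1)^{3^s+1}$ possible maps $f$.

If $L$ is tight at a point $P\ne f(L)$, then $\omega_P=\omega_{f(L)}$ and $\omega$ vanishes on the rest of $L$. Given these zeros, tightness at $P$ and tightness at $f(L)$ are the same equation. So $\R\omega$ is the solution space of a subset of the $2n$ equations $\omega_P=0$ and $\omega(L)=2\omega_{f(L)}$. There are $4^n$ such subsets.
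\end{proof}

For the lower bound we construct a face of large mean width and show that such a face needs many vertices. The next two lemmas supply these steps.

\begin{lemma}\label{lem:cube}
Let $E\subseteq\R^N$ be a subspace of codimension at most $N/10$. For large $N$,
\[
\E\max\{\langle\sigma,f\rangle: f\in E,\ \|f\|_\infty\le1\}\ge N/24.
\]
\end{lemma}

\begin{proof}
By duality the maximum equals $\min_{v\in E^\perp}\|\sigma-v\|_1$. The sets $\{i:v_i>0\}$, for $v\in E^\perp$, shatter no set of more than $N/10$ coordinates. Indeed, on such a set all $v\in E^\perp$ obey a common relation $\sum c_iv_i=0$ with some $c_i>0$, and then $\{i:c_i>0\}$ is not cut out. So there are at most $2^{h(1/10)N}$ of these sets, where $h$ is the binary entropy.

If $\|\sigma-v\|_1<N/20$, then $\{i:\sigma_i=1\}$ and $\{i:v_i>0\}$ differ in fewer than $N/20$ places. Since $h(1/10)+h(1/20)<0.8$, this happens for some $v\in E^\perp$ with probability at most $2^{-N/5}$.
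\end{proof}

Inequality \eqref{eq:massart} alone does not turn width into many vertices, since vertices may have large Euclidean norm. We show that, in the presence of many tight lines, the large entries can be encoded so cheaply that they contribute little to the width.

\begin{lemma}\label{lem:width}
For all $\Lambda\ge1$ and $\delta>0$ there is $c>0$ with the following property. Let $\Omega$ be a set of points, and let $M(P,Q)$ be real numbers with $|M(P,Q)|\le\Lambda/q$. Let $\V$ be a finite non-empty set of vectors $\omega\in[0,1]^n$ such that $\|\omega\|_1=q$ and
\begin{equation}\label{eq:repro}
\omega_P=\sum_Q M(P,Q)\,\omega_Q\qquad\text{for all }P\in\Omega.
\end{equation}
If $\E\max_{\omega\in\V}\sum_{P\in\Omega}\sigma_P\omega_P\ge\delta q$, then $|\V|\ge2^{cn}$.
\end{lemma}

\begin{proof}
Put $t_j=2^j/q$ and $h_j(z)=\min\{\max\{z-t_j,0\},t_j\}$. For a large integer $J$, to be chosen, we write on $\Omega$
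\[
\omega=\min\{\omega,t_J\}+\sum_{j\ge J}h_j(\omega).
\]
Only terms with $t_j<1$ occur in the sum. The first term has squared norm at most $t_Jq=2^J$. By \eqref{eq:massart}, it contributes at most $\sqrt{2^{J+1}\ln|\V|}$ to the expected maximum.

Fix $j\ge J$ with $t_j<1$, and let
\[
m=\lceil2^{j/2}\Lambda^2/t_j^2\rceil\le2^{1-3j/2}\Lambda^2q^2 .
\]
Given $\omega\in\V$, draw points $Q_1,\dots,Q_m$ independently from the distribution $\omega/q$. For $P\in\Omega$ put $\hat\omega_P=\frac1m\sum_i qM(P,Q_i)$. By \eqref{eq:repro}, this is an average of independent variables in $[-\Lambda,\Lambda]$ with mean $\omega_P$. Hence
\[
\E|\hat\omega_P-\omega_P|\le\frac{\Lambda}{\sqrt m}\le2^{-j/4}t_j,\qquad
\Pr\Big[\hat\omega_P-\omega_P\ge\frac{t_j}2\Big]\le e^{-2^{j/2}/8}.
\]
At most $2q/t_j$ points have $\omega_P\ge t_j/2$. For these we use the first estimate and the fact that $h_j$ is $1$-Lipschitz. For the other points $h_j(\omega_P)=0$, and we use the second estimate. If $J$ exceeds an absolute constant, we obtain
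\[
\E\sum_{P\in\Omega}|h_j(\hat\omega_P)-h_j(\omega_P)|\le2^{1-j/4}q+nt_je^{-2^{j/2}/8}\le3\cdot2^{-j/4}q\le q.
\]
So for each $\omega\in\V$ we can fix a sample such that $g=h_j(\hat\omega)\in\R^\Omega$ is within $3\cdot2^{-j/4}q$ of $h_j(\omega)$ in the $1$-norm. Then $\|g\|_1\le2q$, and so $\|g\|_2^2\le2qt_j=2^{j+1}$.

The vector $g$ depends only on the multiset of sample points. Since $n/m\le4^j$, the number of these multisets is at most $\binom{n+m}{m}\le(e(1+n/m))^m\le e^{2jm}$. By \eqref{eq:massart},
\[
\E\max_{\omega\in\V}\sum_{P\in\Omega}\sigma_Ph_j(\omega_P)\le\sqrt{2^{j+3}jm}+3\cdot2^{-j/4}q\le(4\Lambda\sqrt j+3)\,2^{-j/4}q.
\]
Choose $J=J(\Lambda,\delta)$ so that these bounds, summed over $j\ge J$, give at most $\delta q/2$. Then $\sqrt{2^{J+1}\ln|\V|}\ge\delta q/2$, which proves the lemma.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:count}
For all $\rho\ge2$ and $\varepsilon>0$ there is $c>0$ such that, for all large $q=2^s$, at least $2^{cn}$ minimal pseudo-codewords satisfy
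\[
|\wps(\omega)-\rho q|\le\varepsilon q.
\]
The total number of minimal pseudo-codewords is at most $4^{n+o(n)}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $\tau_0\ge0$ satisfy $\rho(\tau_0)=\rho$, and put $u=\lceil2\tau_0\rceil+1$ and $\beta=4^{-u}/2$. Let $C$ be the constant of Lemma~\ref{lem:face} for $\beta$ and $\tau\le\tau_0+1$. Put
\[
\kappa=\frac1{4(\tau_0+3)},\qquad C'=\frac{48(C+2)}{\kappa}.
\]
Fix $0<\alpha\le1/100$ with $12\alpha C(1+C')\le\min\{1,\varepsilon/2\}$, and let $r=\lfloor\alpha q\rfloor$ and $k=12r$.

\emph{Step 1: the face.} In affine coordinates, let $O$ be the origin and let $\ell_1,\ell_2$ be the axes. Choose disjoint sets $\D,\D'$ of non-zero slopes with $|\D|=r$ and $|\D'|=11r$. For $d\in\D\cup\D'$, let $m_d$ be the line $y=dx$, and mark its point at infinity $X_d$. Let $\Omega$ be the set of affine points other than $O$ on these $k$ lines. Thus $N=|\Omega|=12r(q-1)$.

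Take $u$ further lines through $O$. Put each of their affine points other than $O$ into $T$ independently with probability $\tau_0/u\le1/2$. We claim that with high probability:
\begin{itemize}
\item[(a)] $\tau=|T|/q=\tau_0+o(1)$, and no line through $O$ has exactly one point of $T$;
\item[(b)] $T$ is $\beta$-sparse;
\item[(c)] every $P\in\Omega$ is on at least $\beta r$ lines that have slope in $\D$ and miss $T$.
\end{itemize}
Claim (a) is the law of large numbers, or trivial if $\tau_0=0$. A line missing $O$ has at most $u$ candidate points, and the lines $m_d$ have none. So the counts in (S1) and (S2) have mean at least $2\beta q$, and the count in (c) has mean at least $2\beta r$. Each of the at most $uq$ random choices changes a count by at most $2$. The bounded differences inequality and a union bound over $O(q^2)$ counts give (b) and (c). Fix such a set $T$.

Let $F$ be the polytope of all $\omega\in F_0$ with $\|\omega\|_1=q$ such that, for every $d\in\D$, each affine line of slope $d$ that misses $T$ is tight at $X_d$. It is a cross-section of a face of $\K$, so its vertices are distinct minimal pseudo-codewords.

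If $P\in\Omega$ lies on such a line $L$, then $\omega_P=\omega_{X_d}-\omega(L\setminus\{P,X_d\})$. Average this identity over all such lines through $P$. They meet only in $P$, so by (c) we obtain \eqref{eq:repro} on all of $F$, with $|M(P,Q)|\le1/(\beta r)\le\Lambda/q$ for $\Lambda=2/(\alpha\beta)$.

\emph{Step 2: the face is wide.} Let $E\subseteq\R^\Omega$ consist of the vectors with sum zero on every affine line with slope in $\D$, and on every $m_d$ with $d\in\D'$. Its codimension is at most $rq+11r\le N/10$. Define $a$ by
\[
2a=1-\frac{13r/2-1}{q-1},
\]
so that $1/2\le2a\le1$. For $f\in E$ with $\|f\|_\infty\le1$, let $\omega^f$ have the values
\[
\begin{array}{ll}
a&\text{on the base points},\\
2a&\text{on }T,\\
z_d&\text{at }X_d,\\
(z_d+f_P/2)/(q-1)&\text{at }P\in\Omega\cap m_d,
\end{array}
\]
and $0$ elsewhere. Here $z_d=1$ for $d\in\D$ and $z_d=1/2$ for $d\in\D'$.

We check that $\omega^f\in\K$. All entries are non-negative, and each $m_d$ is tight at $X_d$. Every other line through $O$ has either no non-zero entries or at least two, all equal. A line missing $O$ has two base points. So its inequalities hold at these two points and at every point of value at most $2a$. This leaves the points $X_d$ with $d\in\D$. The line at infinity contains at least two of them. An affine line $L\ne m_d$ of slope $d$ meets every other $m_{d'}$ in a point of $\Omega$. Hence the entries on $L\setminus(T\cup\{X_d\})$ add up to
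\[
2a+\frac{(r-1)+11r/2}{q-1}=1 .
\]
So the inequality at $X_d$ holds, with equality if $L$ misses $T$.

The norm $\|\omega^f\|_1=2aq(1+\tau)+13r$ does not depend on $f$ and is at most $(\tau_0+3)q$. Let $B\subseteq F$ be the set of the vectors $\omega^f$, rescaled to have $1$-norm $q$. Write $S_\sigma(\omega)=\sum_{P\in\Omega}\sigma_P\omega_P$. The part of $S_\sigma(\omega^f)$ that does not involve $f$ has mean zero, so Lemma~\ref{lem:cube} gives
\begin{equation}\label{eq:wide}
\E\max_{\omega\in B}S_\sigma(\omega)\ge\frac1{\tau_0+3}\cdot\frac1{2(q-1)}\cdot\frac N{24}=\kappa r .
\end{equation}

\emph{Step 3: vertices of the right pseudo-weight.} By Lemma~\ref{lem:face}, the affine function $G=\Delta+Ck$ is non-negative on $F$. A vector $\omega\in B$ has some total mass $R\le2k$ on the lines $m_d$, and its value on $T$ is twice its value on the base points. Hence $\Delta(\omega)=\tau R/(1+\tau)$, and $G(\omega)\le(C+2)k$.

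Let $\V$ be the set of vertices of $F$ with $G\le C'k$. Write $\omega\in B$ as a convex combination of vertices. By Markov's inequality, the vertices outside $\V$ have total coefficient at most $(C+2)/C'=\kappa/48$. In particular, $\V$ is not empty. Every vertex $v$ satisfies $|S_\sigma(v)|\le v(\Omega)=\sum_dv_{X_d}\le k$. Therefore
\[
S_\sigma(\omega)\le\max_{v\in\V}S_\sigma(v)+2k\cdot\frac\kappa{48}=\max_{v\in\V}S_\sigma(v)+\frac{\kappa r}2 .
\]
By \eqref{eq:wide}, $\E\max_{v\in\V}S_\sigma(v)\ge\kappa r/2\ge\kappa\alpha q/4$. Lemma~\ref{lem:width} now gives $|\V|\ge2^{cn}$.

Finally, each $v\in\V$ has $|\Delta(v)|\le C'k$. By Lemma~\ref{lem:face} and the choice of $\alpha$, we have $|\wps(v)-\rho(\tau)q|\le\varepsilon q/2$. Since $\rho(\tau)\to\rho$, the proof is complete.
\end{proof}

By Lemma~\ref{lem:upper}, only $2^{o(n)}$ of these vectors are multiples of codewords. The case $\rho>4$ shows in passing that the upper bound $(2q+1)^2/(q+2)$ conjectured in \cite{SW} fails for large $q$.

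Consider now the AWGNC with $E_s/N_0=\gamma$. The spectrum bounds the block error probability $P_{\mathrm{LP}}$ of LP decoding through the union bound
\[
P_{\mathrm{LP}}\le U(\gamma)=\sum_{\omega\text{ minimal}}\mathrm Q\Big(\sqrt{2\gamma\,\wps(\omega)}\Big),
\]
where $\mathrm Q$ is the Gaussian tail function. The decoder succeeds whenever all received symbols have the right sign. So $P_{\mathrm{LP}}\le ne^{-\gamma}$, which tends to $0$ already for $\gamma=2\ln n$. The union bound needs a signal-to-noise ratio of a different order.

\begin{corollary}\label{cor:union}
There is $c'>0$ such that, as $q\to\infty$, we have $U(\gamma)\ge2^{\Omega(n)}$ for $\gamma\le c'q$, and $U(\gamma)\to0$ for $\gamma\ge2q$.
\end{corollary}

\begin{proof}
For $z\ge0$ we have $e^{-z^2}/4\le\mathrm Q(z)\le e^{-z^2/2}$. Theorem~\ref{th:count} with $\rho=2$ and $\varepsilon=1$, together with Lemma~\ref{lem:max}, gives
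\[
\tfrac14\,2^{cn}e^{-6q\gamma}\le U(\gamma)\le4^{n+o(n)}e^{-(q+2)\gamma}.\qedhere
\]
\end{proof}

\subsection{The Entries of Minimal Pseudo-Codewords}

We now encode arbitrary linear systems in the small entries of light pseudo-codewords. For an integer matrix $A=(a_{ij})$ with $N$ columns, put
\[
\size(A)=N+\sum_{a_{ij}\ne0}(1+\log_2|a_{ij}|).
\]

\begin{theorem}\label{th:univ}
There are absolute constants $c,C>0$ such that the following holds for all large $q=2^s$. If $\size(A)\le cq$, then there are a face $F$ of $\K$ and points $P_1,\dots,P_N$ such that
\[
\{(\omega_{P_1},\dots,\omega_{P_N}):\omega\in F\}=\{v\in\R^N: v\ge0,\ Av=0\},
\]
and every non-zero $\omega\in F$ satisfies $|\wps(\omega)-2q|\le C\log q$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to additions.} We replace $Av=0$ by relations $v_i+v_j=v_l$ among non-negative variables, where indices may repeat. Introduce a variable $v_0$ with $v_0+v_0=v_0$. Compute each $|a_{ij}|v_j$ by doubling and adding. In each non-zero row, add up the positive and the negative terms separately, starting from $v_0$. Equate the two totals $v',v''$ by the relation $v'+v_0=v''$. This uses $O(\size(A))$ variables and relations, and the non-negative solutions project onto the given cone.

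\emph{Step 2: placing the system in the plane.} Let $\ell_1$ be the line at infinity and $\ell_2$ the line $x=0$, so that $O$ is the vertical direction. Fix $\theta\in\F_q\setminus\{0,1\}$. We choose \emph{signal points} on the lines $x=1$ and $x=\theta$. We also choose pairs of distinct parallel non-vertical lines, called \emph{special}, using a new slope for each pair.
\begin{enumerate}
\item For each variable $v_i$ take a new signal point $P_i$ on $x=1$.
\item For each relation take a pair $L,L'$ whose four points on $x=1$ and $x=\theta$ are not signal points and lie on no earlier special line. Make both of these points of $L$ signal points $U,V$, and make the point of $L'$ on $x=1$ a signal point $W$.
\item For each relation $v_i+v_j=v_l$ and each of the couples $(U,P_i)$, $(V,P_j)$, $(W,P_l)$, take a pair with one line through each member of the couple. Neither line may contain a second signal point.
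\item For each pair from (2) or (3), take a further pair that meets $\ell_2$ in the same two points and contains no signal point.
\end{enumerate}
We complete each stage before starting the next. In all there are $O(\size(A))$ signal points and special lines, and each choice of a slope or an intercept must avoid $O(\size(A))$ values. So if $c$ is small, all choices are possible, and there are at most $q/4$ signal points and at most $q/4$ special lines.

A non-special non-vertical affine line has at most $q/4$ points on special lines. So for at least half of all $\xi\in\F_q$, we have $\xi\notin\{0,1,\theta\}$ and the point of this line with abscissa $\xi$ is on no special line. Take $\lceil3\log_2q\rceil$ random abscissae and apply a union bound over the at most $q^2$ lines. We obtain a set $\Xi\subseteq\F_q\setminus\{0,1,\theta\}$, with $|\Xi|\le\lceil3\log_2q\rceil$, that contains such a $\xi$ for every one of these lines.

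Let $m_1,\dots,m_k$ be the vertical lines with abscissa in $\Xi\cup\{1,\theta\}$. On each, mark an affine point $X_i$ that is not a signal point and is on no special line. Let $T=\emptyset$. Define $F$ as the face of all $\omega\in F_0$ such that every special line is tight at its point at infinity, and all its points other than base points and signal points have value $0$. Since $\Delta=0$ and $k=O(\log q)$, Lemma~\ref{lem:face} gives the claim on the pseudo-weight.

\emph{Step 3: vectors of $F$ give solutions.} Let $\omega\in F$. The two lines of a pair are tight at the same point, so their affine parts have equal sums. For a pair from (4), this says that its two points on $\ell_2$ have equal values. Hence the two lines of any pair from (2) or (3) carry equal sums on their signal points. For the relation $v_i+v_j=v_l$ we get
\[
\omega_{P_i}+\omega_{P_j}=\omega_U+\omega_V=\omega_W=\omega_{P_l}.
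\]

\emph{Step 4: solutions give vectors of $F$.} Take a non-negative solution, let $\eta$ be its largest value, and put $a=q\eta$. Define $\omega$ as follows.
\begin{itemize}
\item Each signal point gets the value of the corresponding variable.
\item Each unmarked point with abscissa in $\Xi$ that is on no special line gets $\eta$.
\item Each point of $\ell_2\setminus\{O\}$ gets $a$.
\item The point at infinity of a pair gets $a$ plus the sum over the signal points of either of its lines. This sum is at most $\eta$. The other points of $\ell_1\setminus\{O\}$ get $a$.
\item All other unmarked points get $0$, and $X_i$ gets the sum of the other values on $m_i$.
\end{itemize}
The value at $X_i$ is at most $a$, and it is at least $\eta$ if the abscissa of $m_i$ is in $\Xi$.

The inequalities hold on all lines through $O$, and each $m_i$ is tight at $X_i$. Let $L$ be a non-vertical affine line. Its affine points have values at most $a$, and its point at infinity has a value in $[a,a+\eta]$. So only the inequality at the point at infinity needs checking. If $L$ is special, it holds with equality. Otherwise $L$ has a point of value $a$ on $\ell_2$ and, by the choice of $\Xi$, another affine point of value at least $\eta$. Thus $\omega\in F$.
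\end{proof}

\begin{corollary}\label{cor:entries}
There is $c'>0$ such that the following holds for all large $q=2^s$. Let $b_1,\dots,b_N$ be positive integers with $\sum_i(1+\log_2b_i)\le c'q$. Then some minimal pseudo-codeword of pseudo-weight $2q+O(\log q)$ has $N$ non-zero entries in the ratio $b_1:\dots:b_N$. In particular, the ratio of its largest to its smallest non-zero entry can be $2^{\Omega(q)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:univ} to the system $v_i=b_iv_{N+1}$, $1\le i\le N$, whose non-negative solutions form a ray. The face $F$ is generated by minimal pseudo-codewords, so one of them has a non-zero projection.
\end{proof}

A codeword in a cover of degree $D$ of the Tanner graph gives a pseudo-codeword with entries in $\{0,\dots,D\}$, see \cite{KV}. So some minimal pseudo-codewords of about twice the minimum distance appear only in covers of degree $2^{\Omega(q)}$.

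\subsection{Minimal Pseudo-Codewords Below $2q$}

In view of Example~\ref{ex:two} and the two theorems, one might expect the non-codeword part of the spectrum to begin near $2q$. For infinitely many $q$ it begins earlier. The construction below lifts a vector from a subfield by the trace, as Korchm\'aros and Mazzocca \cite{KM} did for sets of even type.

\begin{theorem}\label{th:gap}
Let $q=q_0^e$, where $e\ge2$ and $q_0\ge64$ is a power of $4$. Then there is a minimal pseudo-codeword with $3q/2$ entries $1$, $q/2$ entries $2$, and all other entries $0$. Its pseudo-weight is $25q/14$, so $g(\mathsf H)\le11q/14-2$.
\end{theorem}

\begin{proof}
Let $\tr:\F_{q_0}\to\F_2$ be the trace, so that $\tr1=0$, and fix $x_0$ with $\tr x_0=1$. In $\PG(2,q_0)$ consider the disjoint sets
\[
U=\{(u,y):u\in\{0,1\},\ \tr y=0\},\qquad T=\{(x+x_0,x^2):\tr x=0\}.
\]
Let $\omega^0$ be $1$ on $U$ and on the points at infinity with slope of trace $1$. Let it be $2$ on $T$ and $0$ elsewhere.

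The line of slope $m$ and intercept $b$ meets $T$ at the solutions of $x^2+mx=mx_0+b$ with $\tr x=0$. There are three cases.
\begin{itemize}
\item If $\tr m=0$ and $m\ne0$, the line has zero or two entries $1$, and zero or two entries $2$.
\item If $m=0$, its non-zero entries are $2,1,1$, or it has none.
\item If $\tr m=1$, its non-zero entries are $1,1$ when $\tr((mx_0+b)/m^2)=1$, and $2,1,1$ otherwise.
\end{itemize}
So the inequalities hold on all non-vertical affine lines.

Join two entries $1$ if they are the only non-zero entries of a line with slope of trace $1$. The point $(u,y)\in U$ is joined to the slope $m$ exactly when $\tr m=\tr(\lambda/m)=1$, where $\lambda=x_0+u+\sqrt y$. Here $\lambda\ne0$, since $\tr\lambda=1$. Weil's bound for Kloosterman sums \cite[Theorem 5.45]{LN} states that $|\sum_{m\ne0}(-1)^{\tr(m+\lambda/m)}|\le2\sqrt{q_0}$. Hence, for distinct non-zero $\lambda,\lambda'$, the number of $m$ with $\tr m=\tr(\lambda/m)=\tr(\lambda'/m)=1$ is at least $(q_0+1-6\sqrt{q_0})/8>0$. So any two points of $U$ have a common neighbour. Every slope of trace $1$ has a neighbour in $U$, so the graph is connected.

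Let $\Tr:\F_q\to\F_{q_0}$ be the relative trace. Put $\omega_{(x,y)}=\omega^0_{(x,\Tr y)}$ for $x\in\F_{q_0}$, give the slope $m$ the value of the slope $\Tr m$, and put $0$ elsewhere. The line $y=mx+b$ has the same non-zero entries as the line $y=\Tr(m)x+\Tr(b)$ of the smaller plane. On vertical lines and on the line at infinity, each non-zero value occurs at least twice. Hence $\omega\in\K$.

Each edge of the graph above lifts to a complete bipartite graph, so the entries $1$ of $\omega$ are connected by lines with non-zero entries $1,1$. Each entry $2$ is on a line with non-zero entries $2,1,1$. The zeros and the tight lines thus determine $\omega$ up to scale, and $\omega$ is minimal. Finally, $\wps(\omega)=(5q/2)^2/(7q/2)=25q/14$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For large $q$, the pseudo-weight spectrum of the type-I PG-LDPC code has $2^{\Theta(n)}$ terms near $\rho q$ for every fixed $\rho\ge2$. Already at pseudo-weight $2q+O(\log q)$, minimal pseudo-codewords can contain any list of positive integers of bit length up to a constant times $q$. An explanation of the performance of LP decoding at a signal-to-noise ratio of order $\log n$ must therefore treat minimal pseudo-codewords in groups rather than sum over them.

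We have not determined the constant in the exponent $\Theta(n)$, the true order of the largest entry, or the spectrum below $2q$. In particular, we do not settle the conjecture of \cite{SW} that the lightest non-codeword minimal pseudo-codewords have entries $0,1,2$. The lightest one that we construct, in Theorem~\ref{th:gap}, is of that form.

\end{document}
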